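# THE CRAMÉR–RAO BOUND FOR INDEPENDENT COMPONENT ANALYSIS OF LARGE UNDERDETERMINED MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the Cramér–Rao Bound (CRB) for the mixing matrix in noisy Independent Component Analysis (ICA), when the numbers of sources and sensors grow in an arbitrary fixed ratio. The mixture is real with i.i.d. Gaussian entries, the noise is white and Gaussian, and the sources have a common kurtic law with eight moments. For all but countably many noise levels, the Fisher information is asymptotically that of a Gaussian model in which a fraction of the source power is a known training signal. This gives the bound in closed form. For symmetric sources we also compute the best accuracy obtainable from the fourth-order cumulant. For symmetric finite alphabets, cumulant methods miss the bound by an unbounded factor as the noise vanishes.

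## 1. INTRODUCTION

We consider the model

$$Y=\mathbf MX+N,\tag{1}$$

with $J$ sensors and $R$ sources. The following is assumed throughout.

- The entries of $X\in\mathbb R^R$ are i.i.d. with law $P$. This law has zero mean, unit variance, a finite eighth moment and kurtosis $\kappa\ne0$.
- The noise is independent of $X$ and Gaussian with covariance $\mathbf\Sigma$. All bounds are evaluated at $\mathbf\Sigma=\sigma^2\mathbf I$, $\sigma>0$.
- The matrix $\mathbf M$ is one draw of i.i.d. $\mathcal N(0,1/J)$ entries, and $J\to\infty$ with $R/J\to\alpha\in(0,\infty)$.

The matrix is a fixed unknown, to be estimated from $T$ independent observations. The mixture is underdetermined when $\alpha>1$.

The algorithms of [1, 2] compute $\mathbf M$ from the fourth-order cumulant, and rigorous bounds on the number of sources are given in [3, 4]. These results say when exact statistics determine the mixture. They leave open how accurately data determine it, and how much is lost by keeping only the cumulant.

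For square noiseless mixtures the CRB is known [5], and so are efficient estimators [6] and high-dimensional minimax rates [7]. For $R>J$ the density of $Y$ is an $R$-fold integral. There are error bounds for cumulant methods [8] and expansions for latent-variable models at vanishing Signal-to-Noise Ratio (SNR) [9, 10]. Replica predictions for $T$ proportional to $J$ were made in [11] and later found to be inexact [12]. To our knowledge, no formula for the CRB was available at a fixed SNR and a fixed $\alpha>1$.

Our main result is such a formula. If $\mathbf\Sigma$ is unknown and $\sigma$ avoids a countable set, the bound on the average variance of the entries of $\mathbf M$ is asymptotically

$$\frac1T\cdot\frac{\sigma^2+\alpha v}{1-v}.$$

Here $v\in(0,1)$ is computed from a scalar problem. The bound is derived for known $P$, so it also binds blind estimators.

Section 2 defines $v$ and describes the posterior of one source. Section 3 contains the main step, an approximation of the whole Fisher information matrix. Section 4 inverts this matrix. Section 5 gives the corresponding formula for the fourth-order cumulant. Section 6 shows, for bounded sources and under a condition on the scalar problem, that statistics computable in polynomial time close the gap.

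## 2. THE SCALAR CHANNEL

Let $y=X_1+\sqrt t\,G$, with $G$ standard normal. Write $i(t)$ for the mutual information of $X_1$ and $y$, and $\mathrm{mmse}(t)$ for the minimal mean square error. If $q$ is the density of $y$, put $\psi=-q'/q$ and $\Phi(t)=\mathrm E\psi(y)^2$. We recall that

$$\mathrm E[X_1|y]=y-t\psi(y),\qquad \mathrm E[G|y]=\sqrt t\,\psi(y),\qquad \mathrm{mmse}(t)=t-t^2\Phi(t).$$

Define

$$\Psi_\sigma(t)=\alpha\, i(t)+\tfrac12\left(\log\frac t{\sigma^2}+\frac{\sigma^2}t-1\right),\qquad t>0 .$$

Its minimizers satisfy

$$t=\sigma^2+\alpha\,\mathrm{mmse}(t).\tag{2}$$

We use the following known result. For every $\sigma>0$,

$$J^{-1}I(X;Y\,|\,\mathbf M)\to\min_t\Psi_\sigma(t).\tag{3}$$

It was predicted in [13, 14], proved in [15] under an additional condition, and proved in [16] for all laws with a finite third moment.

Call $\sigma$ *regular* if the minimizer is unique. The limit (3) is concave in $\gamma=\sigma^{-2}$. By Danskin's theorem, its one-sided derivatives are the extreme values of $(\sigma^2-\sigma^4/t)/2$ over the minimizers. Hence $\sigma$ is regular exactly when the limit is differentiable, which excludes only countably many values.

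Unless stated otherwise, $\sigma$ is regular and $t$ is the minimizer. We put

$$v=\frac1{\Phi(t)}-t,\qquad c=1-v.\tag{4}$$

Since $P$ is neither degenerate nor Gaussian, $1/(1+t)<\Phi(t)<1/t$. So $0<v<1$.

Let $Z=N/\sigma^2$. We write $\mathrm E_Y$ for conditional expectation given $(Y,\mathbf M)$, and $\hat Z=\mathrm E_YZ$. We write $\mathrm E_0$ for expectation over $(X,N)$ alone. Norms of tensors are Frobenius norms, and $\|\cdot\|_{\rm op}$ is the operator norm. Asymptotic statements about functions of $\mathbf M$ hold in probability. In particular, $\|\mathbf M\|_{\rm op}=O(1)$.

**Theorem 1.** Let $Z'$ be a copy of $Z$, conditionally independent of it given $(Y,\mathbf M)$. In every $L^p$, $p<\infty$, we have $|Z|^2/J\to\sigma^{-2}$, while $Z\cdot Z'/J$, $Z\cdot\hat Z/J$ and $|\hat Z|^2/J$ all tend to $1/t$.

*Proof:* Put $s=\mathbf MX$ and observe $\gamma s+\xi_\gamma$, where $\xi$ is a Brownian motion. At $\gamma_0=\sigma^{-2}$ this is equivalent to (1). Let $\hat s_\gamma$ and $\mathbf\Gamma_\gamma$ be the posterior mean and covariance of $s$, and let $e_J(\gamma)=\mathrm E|s-\hat s_\gamma|^2/J$.

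The function $e_J$ is twice the derivative of the left side of (3), and $e_J'=-\mathrm E\|\mathbf\Gamma_\gamma\|^2/J$ [17, 18]. Concavity and regularity give

$$e_J(\gamma_0)\to\sigma^2-\sigma^4/t,\qquad \zeta(\epsilon):=\limsup_J\,[e_J(\gamma_0)-e_J(\gamma_0+\epsilon)]\to0\quad(\epsilon\downarrow0).$$

As $\hat s_\gamma$ is a martingale,

$$\mathrm E|\hat s_\gamma-\hat s_{\gamma_0}|^2\le J(\zeta(\epsilon)+o(1))\quad\text{for }\gamma_0\le\gamma\le\gamma_0+\epsilon.\tag{5}$$

Some $\gamma$ in this interval has $\mathrm E\|\mathbf\Gamma_\gamma\|^2\le R/\epsilon$. The law of total covariance then yields

$$\mathrm E\|\mathbf\Gamma_{\gamma_0}\|\le\sqrt{R/\epsilon}+J(\zeta(\epsilon)+o(1)).$$

Hence $\mathrm E\|\mathbf\Gamma_{\gamma_0}\|=o(J)$.

Next we show that $|s-\hat s_{\gamma_0}|^2/J$ concentrates. Let $p$ be the density of $Y$ given $\mathbf M$, and let $f=\log p(\mathbf MX+N)$. Its gradients in $N$ and $\mathbf M$ are $-\hat Z$ and $\mathrm E_Y[ZX^T]-\hat ZX^T$. Their mean squared norms are $O(J)$ and $O(J^2)$.

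Let $m_r$ be the $r$th column of $\mathbf M$. By Jensen's inequality, adding $u$ to $X_r$ lowers $f$ by at most

$$u\,m_r\cdot\hat Z+u^2|m_r|^2/(2\sigma^2).$$

This has a bounded second moment when $X_r$ is resampled. The Gaussian Poincaré and Efron–Stein inequalities therefore give $\mathrm{Var}f=O(J)$, at every noise level.

So the information density, which is $-f-|N|^2/(2\sigma^2)$ up to a constant, has variance $O(J)$. By Girsanov's formula it equals

$$\int_0^\gamma(s-\hat s_u)\cdot d\xi_u+\tfrac12\int_0^\gamma|s-\hat s_u|^2\,du .$$

The stochastic integral has variance $O(J)$. Hence so has $\int_{\gamma_0}^{\gamma_0+\epsilon}|s-\hat s_u|^2du$. Using (5) and letting $\epsilon\downarrow0$, we get $|s-\hat s_{\gamma_0}|^2/J\to\sigma^2-\sigma^4/t$ in $L^1$.

Now $Z-\hat Z=(\hat s_{\gamma_0}-s)/\sigma^2$. Thus $|Z-\hat Z|^2/J\to\sigma^{-2}-1/t$, and the conditional covariance of $Z$ has norm $o(J)$. The latter makes $(Z-\hat Z)\cdot\hat Z$ and $(Z-\hat Z)\cdot(Z'-\hat Z)$ both $o(J)$. Together with $|Z|^2/J\to\sigma^{-2}$, this proves convergence in probability. All moments are bounded, because $Z$ is Gaussian. ■

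We now single out the first source. This is the cavity method [19], and the next theorem is a form of the decoupling principle of [14].

Put $a=m_1$ and $V=Y-aX_1$, and let $\mathbf M'$ contain the other columns. Write $\langle\cdot\rangle$ for conditional expectation given $(V,\mathbf M')$, and $\omega=\langle Z\rangle/|\langle Z\rangle|$ (any fixed unit vector if $\langle Z\rangle=0$). Theorem 1 applies to this smaller system too.

Let $d\sim\mathcal N(0,\mathbf I/J)$ be an independent probe vector. The vectors $a$ and $d$ are held fixed in $\mathrm E_Y$, $\mathrm E_0$ and $\langle\cdot\rangle$. Define

$$h=\sqrt J\,a\cdot\omega,\qquad k=\sqrt J\,d\cdot\omega,\qquad y=X_1+\sqrt t\,h,\qquad\beta^2=\sigma^{-2}-1/t .$$

The variables $h$ and $k$ are independent and standard normal, and they are independent of $(X,N,\mathbf M')$.

**Theorem 2.** For every continuous $\varphi$ of at most quadratic growth,

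$$\mathrm E_Y\varphi(X_1,\,a\cdot Z,\,d\cdot Z)-\bar\varphi(y,k)\to0\quad\text{in }L^2 .$$

Here $\bar\varphi(y,k)$ is the mean of $\varphi\big(x,\ (y-x)/t+\beta G_1,\ k/\sqrt t+\beta G_2\big)$, where $x$ follows the posterior of the scalar channel given $y$, and $G_1,G_2$ are independent standard normal variables.

*Proof:* The arguments of $\varphi$ have bounded eighth moments, and conditional expectation contracts $L^2$. So we may assume that $\varphi$ is bounded and Lipschitz. With $u=X_1-x$, Bayes' rule gives $\mathrm E_Y\varphi=L_\varphi/L_1$, where

$$L_\varphi=\int\Big\langle\varphi\Big(x,\ a\cdot Z+\frac{u|a|^2}{\sigma^2},\ d\cdot Z+\frac{u\,d\cdot a}{\sigma^2}\Big)\,e^{-u\,a\cdot Z-u^2|a|^2/2\sigma^2}\Big\rangle P(dx).$$

Take two conditionally independent copies $Z,Z'$ under $\langle\cdot\rangle$. Given these and $\omega$, the triple $(a\cdot Z,a\cdot Z',h)$ is Gaussian. By Theorem 1 its covariance tends to that of $(h/\sqrt t+\beta G_1,\ h/\sqrt t+\beta G_1',\ h)$. The same holds, independently, for $d$ and $k$. Expanding the square, we find for bounded Lipschitz $\chi$ that

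$$\langle\chi(a\cdot Z,d\cdot Z)\rangle-\mathrm E_G\,\chi(h/\sqrt t+\beta G_1,\ k/\sqrt t+\beta G_2)\to0\quad\text{in }L^2 .$$

Fix $x$ and $X_1$. The exponential weight has mean one. Its second moment is $\mathrm Ee^{u^2|a|^2/\sigma^2}$, which is bounded for large $J$. Also $|a|^2\to1$ and $d\cdot a\to0$. So the integrand of $L_\varphi$ differs by $o(1)$ in $L^1$ from

$$e^{-uh/\sqrt t-u^2/2t}\ \mathrm E_G\,\varphi\big(x,\ (y-x)/t+\beta G_1,\ k/\sqrt t+\beta G_2\big).$$

Dominated convergence allows integration over $x$ and $X_1$. As a function of $x$, the new weight is proportional to $e^{-(y-x)^2/2t}$. Its integral is positive, with a law that does not depend on $J$. Hence $L_\varphi/L_1-\bar\varphi\to0$ in probability, and by boundedness in $L^2$. ■

## 3. THE FISHER INFORMATION

Let $\theta=(\mathbf\Delta,\mathbf S)$ be a perturbation of $(\mathbf M,\mathbf\Sigma)$, with squared norm $\|\mathbf\Delta\|^2+\|\mathbf S\|^2$. If the sources were observed, the score would be

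$$\ell_\theta=Z^T\mathbf\Delta X+\tfrac12\big(Z^T\mathbf SZ-\sigma^{-2}\,\mathrm{tr}\,\mathbf S\big).$$

The actual score is $\mathrm E_Y\ell_\theta$. The $\ell_\theta$ form a subspace $\mathcal H$ of dimension $O(J^2)$ that does not depend on $\mathbf M$. Let $\Pi$ be the orthogonal projection on $\mathcal H$ under $\mathrm E_0$. The Fisher information of one observation is

$$\mathbf F(\theta',\theta)=\mathrm E_0\big[\ell_{\theta'}\ \Pi\,\mathrm E_Y\ell_\theta\big].\tag{6}$$

The norms $\|\theta\|$ and $(\mathrm E_0\ell_\theta^2)^{1/2}$ are equivalent, uniformly in $J$.

Most entries of $\mathbf F$ are far smaller than the error in Theorem 2, yet together they affect $\mathbf F^{-1}$. The point of (6) is that an entire column of $\mathbf F$ is the projection of a single random variable, and projections are stable under $L^2$ errors. It remains to see which terms survive the projection. Let $\mathrm{He}_j$ be the Hermite polynomials.

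**Theorem 3.** Let $w$ be one of $1$, $k$ and $d\cdot V$. Put $n=j$ in the first case and $n=j+1$ in the other two, with $n\ge1$ fixed. Let $f_1,\dots,f_D$ be orthonormal functions of $(X_2,\dots,X_R,N)$ alone, with $D=o(J^n)$. Then

$$\mathrm E\sum_l\big(\mathrm E_0[f_l\,\mathrm{He}_j(h)\,w]\big)^2\to0 .$$

*Proof:* For unit vectors $\omega,\omega'$, the mean over $a$ of $\mathrm{He}_j(\sqrt Ja\cdot\omega)\,\mathrm{He}_j(\sqrt Ja\cdot\omega')$ is $j!\,(\omega\cdot\omega')^j$. Averaging over $a$ and $d$ therefore gives $j!\sum_l\|\mathrm E_0[f_l\mathcal A]\|^2$, where in the three cases

$$\mathcal A=\omega^{\otimes j},\qquad\omega^{\otimes(j+1)},\qquad\omega^{\otimes j}\otimes V/\sqrt J .$$

Let $\mathcal A'$ be obtained by replacing $\omega$ with $\sqrt{t/J}\,Z$. By Theorem 1,

$$\mathrm E\big\|\langle(\sqrt{t/J}\,Z)^{\otimes j}\rangle-\omega^{\otimes j}\big\|^2=\mathrm E\big[(tZ\cdot Z'/J)^j-2(\sqrt{t/J}\,Z\cdot\omega)^j+1\big]\to0 .$$

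With Hölder's inequality for the factor $V$, this gives $\mathrm E\|\mathcal A-\langle\mathcal A'\rangle\|^2\to0$. By Bessel's inequality we may replace $\mathcal A$ with $\langle\mathcal A'\rangle$.

Write $V=\sigma^2Z+\mathbf M'(X_2,\dots,X_R)^T$. Split $\mathcal A'=\mathcal A_1+\mathcal A_2$, where $\mathcal A_1$ is obtained by replacing each tensor power of $Z$ with the corresponding Hermite tensor. Every term of $\mathcal A_2$ contains an identity matrix in place of two factors $Z$. Thus $\mathrm E\|\mathcal A_2\|^2=O(1/J)$, and Bessel's inequality disposes of this part.

Orthogonality of Hermite polynomials gives, for every $f$,

$$\|\mathrm E_0[f\mathcal A_1]\|^2=O(J^{-n})\,(1+\|\mathbf M'\|_{\rm op}^2)\,\mathrm E_0f^2 .$$

Since $\mathrm E_0[f_l\langle\mathcal A_1\rangle]=\mathrm E_0[\langle f_l\rangle\mathcal A_1]$, this part contributes $O(D/J^n)$. ■

Define

$$\mathbf K=(\sigma^2\mathbf I+v\mathbf{MM}^T)^{-1},\qquad\mathbf\Theta=\mathbf S+v(\mathbf{\Delta M}^T+\mathbf{M\Delta}^T),$$

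$$\mathbf F_0(\theta,\theta)=c\,\mathrm{tr}(\mathbf\Delta^T\mathbf{K\Delta})+\tfrac12\,\mathrm{tr}(\mathbf{K\Theta K\Theta}).\tag{7}$$

This is the Fisher information of (1) when $X$ is the sum of an *observed* vector of covariance $c\mathbf I$ and an independent, unobserved Gaussian vector of covariance $v\mathbf I$. We now have:

**Theorem 4.** For regular $\sigma$, $\|\mathbf F-\mathbf F_0\|=o(J)$. Both matrices have order proportional to $J^2$, so the mean squared eigenvalue of their difference tends to zero.

*Proof:* Put $U=X-v\mathbf M^TZ$. This combination corresponds to the divergence-free denoiser of [20, 21]. Then

$$Z=\mathbf K(Y-\mathbf MU),\qquad\ell_\theta=Z^T\mathbf\Delta U+\tfrac12Z^T\mathbf\Theta Z+\text{const}.\tag{8}$$

Let $g(y)=y-(t+v)\psi(y)$. By Theorem 2, up to errors that vanish in $L^2$,

$$\mathrm E_YU_1\approx g(y),\qquad d\cdot\hat Z\approx k/\sqrt t,\qquad\mathrm E_Y[U_1\,d\cdot Z]\approx g(y)k/\sqrt t .$$

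The first approximation also holds in $L^4$, since eighth moments are bounded. Hence $\mathrm E_Y[U_1\,d\cdot Y]\approx g(y)\,d\cdot V$.

Expand $g(y)=\sum_jg_j(X_1)\mathrm{He}_j(h)$. The pair $(X_1,h)$ is independent of $(V,k,d)$. So truncating this series makes a uniformly small $L^2$ error in $g(y)w$, for each $w$ of Theorem 3. The choice (4) gives

$$\mathrm Eg_0=0,\qquad\mathrm Eg_1=\sqrt t\,\big(1-(t+v)\Phi\big)=0,\qquad\mathrm E[X_1g_0]=1-(t+v)(1-t\Phi)=c.\tag{9}$$

First project $g(y)$ on the $J$ coordinates of $N$. The terms $j=0,1$ vanish by (9), and the terms $j\ge2$ are negligible by Theorem 3. Summing over the exchangeable sources gives $\|\mathrm E_0[(\mathrm E_YU)Z^T]\|^2=o(J)$. Since $\mathrm E_0[YZ^T]=\mathbf I$, it follows from (8) that

$$\|\mathrm E_0[\hat ZZ^T]-\mathbf K\|^2=o(J).\tag{10}$$

Note that $\mathrm E_0[\hat ZZ^T]=\mathrm E_0[\hat Z\hat Z^T]$ is symmetric.

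Next project $g(y)w$ on $\mathcal H$, for $w=k/\sqrt t$ and $w=d\cdot V$. Split $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, where $\mathcal H_1$ is spanned by the $J$ products $X_1N_i$ and $\mathcal H_2$ does not involve $X_1$.

- On $\mathcal H_2$, the $j$th term carries the factor $\mathrm Eg_j$. This vanishes for $j=0,1$. For $j\ge2$, Theorem 3 applies with $D=O(J^2)$ and $n\ge3$.
- On $\mathcal H_1$, the $j$th term carries the factor $\mathrm E[X_1g_j]$. For $j\ge1$, Theorem 3 applies with $D=J$ and $n\ge2$.

Only $cX_1\,N\cdot\mathrm E_0[Zw]$ survives. For $w=d\cdot V$ we have $\mathrm E_0[Zw]=d$. For $w=k/\sqrt t$, Bessel's inequality gives $\mathrm E_0[Zw]\approx\mathrm E_0[Z\hat Z^T]d$.

For random matrices, write $\mathbf A\simeq\mathbf A'$ if $\mathrm E_0\|\Pi(\mathbf A-\mathbf A')\|^2=o(J^2)$, with $\Pi$ applied entrywise. This relation is preserved by multiplication with functions of $\mathbf M$ of bounded operator norm. Averaging over $d$, summing over the sources and using (10), we have shown that

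$$\mathrm E_Y[ZU^T]\simeq c\,\mathbf KNX^T,\qquad\mathrm E_Y[YU^T]\simeq c\,NX^T.\tag{11}$$

The rest is linear algebra. Directly from (1),

$$YY^T\simeq NX^T\mathbf M^T+\mathbf MXN^T+NN^T .$$

Using the first identity of (8) twice, together with (11), we obtain

$$\mathrm E_Y[YZ^T]=\big(YY^T-\mathrm E_Y[YU^T]\mathbf M^T\big)\mathbf K\simeq\big(vNX^T\mathbf M^T+\mathbf MXN^T+NN^T\big)\mathbf K,$$

$$\mathrm E_Y[ZZ^T]=\mathbf K\big(\mathrm E_Y[YZ^T]-\mathbf M\,\mathrm E_Y[UZ^T]\big)\simeq\mathbf K\big(vNX^T\mathbf M^T+v\mathbf MXN^T+NN^T\big)\mathbf K .$$

The map $\theta\mapsto(\mathbf\Delta,\mathbf\Theta)$ is bounded. By (8), the linear map $\theta\mapsto\Pi\mathrm E_Y\ell_\theta$ is therefore within Frobenius distance $o(J)$ of

$$\theta\mapsto c\,N^T\mathbf{K\Delta}X+v\,N^T\mathbf{K\Theta KM}X+\tfrac12\Pi(N^T\mathbf{K\Theta K}N).$$

The inner product of this expression with $\ell_{\theta'}$ is

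$$c\,\mathrm{tr}(\mathbf\Delta'^T\mathbf{K\Delta})+v\,\mathrm{tr}(\mathbf\Delta'^T\mathbf{K\Theta KM})+\tfrac12\mathrm{tr}(\mathbf S'\mathbf{K\Theta K}),$$

which is $\mathbf F_0(\theta',\theta)$. Now apply (6). ■

## 4. THE CRAMÉR–RAO BOUND

Theorem 4 allows a few very small eigenvalues, which could dominate $\mathbf F^{-1}$. The fourth-order cumulant rules these out.

Let $\mathbf C=\mathbf{MM}^T+\sigma^2\mathbf I$ and $\mathbf B=\mathbf C^{-1/2}\mathbf M$, with columns $b_r$. Then $\|\mathbf B\|_{\rm op}\le1$. Let $\nu$ be the Marchenko–Pastur limit of the spectrum of $\mathbf{MM}^T$; its mean is $\alpha$. Put

$$\rho=\frac1\alpha\int\frac{\lambda}{\lambda+\sigma^2}\,\nu(d\lambda).$$

The matrix $\mathbf C_r=\mathbf C-m_rm_r^T$ is independent of $m_r$, and

$$b_r\cdot b_s=\frac{m_r^T\mathbf C_r^{-1}m_s}{1+m_r^T\mathbf C_r^{-1}m_r}.$$

By Gaussian concentration, the $|b_r|^2$ are all asymptotically equal, and their sum is $\mathrm{tr}(\mathbf{MM}^T\mathbf C^{-1})$. The same formula bounds the off-diagonal products. With probability tending to one,

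$$\max_r\big||b_r|^2-\rho\big|=o(1),\qquad\mu:=\max_{r\ne s}|b_r\cdot b_s|\le J^{-2/5}.\tag{12}$$

For a matrix $\mathbf\Delta$ with columns $\delta_r$, define $\mathcal D\mathbf\Delta=\sum_r\mathrm{Sym}(b_r^{\otimes3}\otimes\delta_r)$. Then

$$\|\mathcal D\mathbf\Delta\|^2=\tfrac14\sum_{r,s}\Big[(b_r\cdot b_s)^3\,\delta_r\cdot\delta_s+3(b_r\cdot b_s)^2(b_r\cdot\delta_s)(b_s\cdot\delta_r)\Big].$$

The terms with $r\neq s$ sum to $O(R\mu^3+\mu^2)\|\mathbf\Delta\|^2$. Therefore

$$\mathcal D^*\mathcal D\succeq(\rho^3/4-o(1))\,\mathbf I,\qquad\|\mathcal D^*\mathcal D\|_{\rm op}=O(1),\qquad\|\mathcal D^*\mathcal D-\rho^3\mathbf I/4\|=o(J).\tag{13}$$

For a finite family $\mathcal S$ of statistics, let $\mathbf F_{\mathcal S}\preceq\mathbf F$ be the Gram matrix of the scores after projection on the span of $\mathcal S$ and the constants. Its inverse is the asymptotic covariance of optimally weighted moment matching [22].

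**Theorem 5.** There is a constant $c_0>0$ such that, with probability tending to one, $\mathbf F\succeq\mathbf F_{\mathcal S}\succeq c_0\mathbf I$ whenever $\mathcal S$ contains the monomials in $Y$ of degree at most four.

*Proof:* Let $\tilde Y=\mathbf C^{-1/2}Y$, with $\mathbf C$ held fixed, and let $\Lambda$ be its formal cumulant generating series. Define the Appell tensors $\mathcal P_n$ by

$$e^{u\cdot\tilde Y-\Lambda(u)}=\sum_n\mathcal P_n\cdot u^{\otimes n}/n!\,.$$

Differentiating the mean of the left side shows that $\mathrm E_0[\ell_\theta\mathcal P_n]$ is the derivative, along $\theta$, of the $n$th cumulant of $\tilde Y$. For $n=2$ and $n=4$ these derivatives are

$$\mathbf C^{-1/2}(\mathbf S+\mathbf{\Delta M}^T+\mathbf{M\Delta}^T)\mathbf C^{-1/2}\quad\text{and}\quad4\kappa\,\mathcal D(\mathbf C^{-1/2}\mathbf\Delta).\tag{14}$$

Write $\tilde Y=\mathbf L\Xi$, where $\Xi=(X,N/\sigma)$ and $\mathbf{LL}^T=\mathbf I$. Then $\mathcal P_n$ is $\mathbf L^{\otimes n}$ applied to the Appell tensor of $\Xi$. Each entry of the latter is a product of centred polynomials in distinct coordinates of $\Xi$. Entries with different index sets are thus orthogonal, and each set occurs a bounded number of times. So $\mathrm{Var}_0(\mathcal P_n\cdot\mathcal T)=O(\|\mathcal T\|^2)$ for $n\le4$, uniformly in the tensor $\mathcal T$.

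Take for $\mathcal T$ either tensor in (14). By the Cauchy–Schwarz inequality, $\mathbf F_{\mathcal S}(\theta,\theta)$ is at least a constant times $\|\mathcal T\|^2$. By (13) the second tensor controls $\|\mathbf\Delta\|$, and the first then controls $\|\mathbf S\|$. ■

Let $\mathrm{CRB}$ be the trace of the $\mathbf M$-block of $\mathbf F^{-1}$. It bounds $T\,\mathrm E_0\|\hat{\mathbf M}-\mathbf M\|^2$ from below for locally unbiased estimators. Let $\mathrm{CRB}_\Sigma$ be the corresponding bound when $\mathbf\Sigma$ is known.

**Theorem 6.** For regular $\sigma$, in probability,

$$\frac{\mathrm{CRB}}{JR}\to\frac{\sigma^2+\alpha v}{1-v}.\tag{15}$$

With $p=\sigma^2+v\lambda$ and $p'=\sigma^2+v\lambda'$,

$$\frac{\mathrm{CRB}_\Sigma}{JR}\to\frac{\sigma^2+\alpha v}{1-v}-\frac{v^2}{2\alpha c}\iint\frac{\lambda p'^2+\lambda'p^2}{c\,pp'+v^2(\lambda p'+\lambda'p)}\,\nu(d\lambda)\,\nu(d\lambda').\tag{16}$$

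*Proof:* The inverse of $\mathbf F_0$ is bounded because $c>0$, and that of $\mathbf F$ by Theorem 5. Theorem 4 then gives $\|\mathbf F^{-1}-\mathbf F_0^{-1}\|=o(J)$. So the traces of their diagonal blocks differ by $o(J^2)$. The same holds after restricting both forms to $\mathbf S=0$. It suffices to work with $\mathbf F_0$.

In the coordinates $(\mathbf\Delta,\mathbf\Theta)$, the form (7) is block diagonal. The $\mathbf M$-block of its inverse has trace

$$R\,\mathrm{tr}(\mathbf K^{-1})/c=R\,(J\sigma^2+v\|\mathbf M\|^2)/c .$$

This proves (15).

For $\mathbf S=0$, use the singular bases of $\mathbf M$. Let $\lambda_i$ be the eigenvalues of $\mathbf{MM}^T$, and put $p_i=\sigma^2+v\lambda_i$. The first term of (7) is $c\sum_{i,j}\Delta_{ij}^2/p_i$. For each pair $i<j\le J$, the second term adds

$$\frac{v^2}{p_ip_j}\big(\sqrt{\lambda_j}\,\Delta_{ij}+\sqrt{\lambda_i}\,\Delta_{ji}\big)^2 .$$

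Entries that do not exist when $R<J$ have coefficient zero. By the Sherman–Morrison formula, this rank-one term lowers the trace of the inverse by $v^2/c$ times the integrand of (16) at $(\lambda_i,\lambda_j)$. The terms $i=j$ contribute $O(J)$. Summing over the pairs gives (16). ■

*Remark 1.* The scales of the columns account for only $R$ directions, which contribute $O(R)$ to either trace. So the same limits hold when only the directions of the columns are estimated.

*Remark 2.* As a check, substitute formally $\alpha=1$, $\sigma=0$ and $t=0$, so that $v=1/\Phi$. Then (16) becomes $\Phi/(\Phi^2-1)$, the classical bound for square noiseless ICA [5].

For finite alphabets, formula (15) has two consequences that cannot be seen in a low-SNR expansion.

**Theorem 7.** Let $P$ have finite support.

(i) For every $\alpha$, the limit (15) is $(1+o(1))\sigma^2$ as $\sigma\to0$ through regular values. This is the bound for an estimator that is given all the source values.

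(ii) If $\alpha>\inf_tt/\mathrm{mmse}(t)$, the limit (15) has a jump at some positive noise level.

*Proof:* Let $H$ be the entropy of $P$. Every minimizer satisfies

$$\tfrac12\big(\log(t/\sigma^2)-1\big)\le\Psi_\sigma(t)\le\Psi_\sigma(\sigma^2)\le\alpha H .$$

Hence $t=O(\sigma^2)$. Rounding to the nearest symbol shows that $\mathrm{mmse}(t)=o(t)$ as $t\to0$. From (4),

$$1/v=1/\mathrm{mmse}(t)-1/t .\tag{17}$$

So $v=o(\sigma^2)$, which proves (i).

In (ii), some $t_0$ satisfies $t_0<\alpha\,\mathrm{mmse}(t_0)$, and thus solves (2) for no $\sigma$. The minimizers tend to $0$ as $\sigma\to0$ and to infinity as $\sigma\to\infty$. If all $\sigma$ were regular, the minimizer would be continuous and would pass through $t_0$. So some $\sigma$ is not regular.

By concavity of (3), the one-sided limits of $t$ at this $\sigma$ are two distinct solutions of (2). On such solutions, (17) reads $1/v=\alpha/(t-\sigma^2)-1/t$. We have $\alpha>1$, because $\mathrm{mmse}(t)<t$. So this expression is strictly decreasing in $t$. Therefore $v$ jumps, and so does (15). ■

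## 5. THE FOURTH-ORDER CUMULANT

In this section $P$ is symmetric, with sixth and eighth cumulants $\kappa_6$ and $\kappa_8$. Any $\sigma>0$ is allowed.

Consider estimators that are differentiable functions of the sample covariance and the sample fourth-order cumulant, and that return $\mathbf M$ from exact statistics for all nearby $(\mathbf M,\mathbf\Sigma)$. The algorithms of [1] are of this type wherever they are exact and differentiable, once scale, sign and order are fixed. Let $\mathrm{CRB}_4$ be the least trace of the asymptotic covariance of $\sqrt T(\hat{\mathbf M}-\mathbf M)$ in this class.

**Theorem 8.** For symmetric $P$, in probability,

$$\frac{\mathrm{CRB}_4}{JR}\to(\sigma^2+\alpha)\,\frac{\eta}{\kappa^2\rho^3},\qquad\eta=6+9\kappa\rho^2+\kappa_6\rho^3.\tag{18}$$

*Proof:* Since $\mathbf\Sigma$ is free, the derivative of the estimator with respect to the covariance vanishes. The influence function of the sample cumulant of $\tilde Y$ is $\mathcal P_4$. Let $\mathcal V$ be its covariance operator on symmetric tensors. By (14) and the Gauss–Markov theorem, the least asymptotic covariance for $\mathbf C^{-1/2}\hat{\mathbf M}$ is

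$$(16\kappa^2\,\mathcal D^*\mathcal V^{-1}\mathcal D)^{-1}.\tag{19}$$

The operator $\mathcal V$ is bounded, by the proof of Theorem 5. Its inverse is bounded too, as one sees from the fourth-degree Hermite component of $\mathcal P_4$ in $N$.

The covariances of the Appell tensors are generated by $\exp(\Lambda(u+u')-\Lambda(u)-\Lambda(u'))$. For a symmetric tensor $\mathcal T$, put $\mathbf E_s=\mathcal T(b_s,b_s,\cdot,\cdot)$. Reading off the terms of degree $(4,4)$ gives

$$\begin{aligned}\mathcal{VT}=24\mathcal T+\mathrm{Sym}\Big[&72\kappa\sum_sb_s^{\otimes2}\otimes\mathbf E_s+16\kappa_6\sum_sb_s^{\otimes3}\otimes\mathbf E_sb_s+16\kappa^2\sum_{s,l}(b_l^T\mathbf E_sb_s)\,b_s\otimes b_l^{\otimes3}\\&+18\kappa^2\sum_{s,l}(b_l^T\mathbf E_sb_l)\,b_s^{\otimes2}\otimes b_l^{\otimes2}+\kappa_8\sum_s(b_s^T\mathbf E_sb_s)\,b_s^{\otimes4}\Big].\end{aligned}$$

As $\|\mathbf B\|_{\rm op}\le1$, the bracket is a bounded linear function of the family $(\mathbf E_s)$, in the norm $(\sum_s\|\mathbf E_s\|^2)^{1/2}$.

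Let $\mathbf\Delta$ have the probe $d$ as its $r$th column and zeros elsewhere, and take $\mathcal T=\mathcal D\mathbf\Delta$. Then

$$\mathbf E_s=\tfrac12(b_r\cdot b_s)^2\,\mathrm{Sym}(b_r\otimes d)+\tfrac12(b_r\cdot b_s)(d\cdot b_s)\,b_rb_r^T .$$

We have $\sum_{s\ne r}(b_r\cdot b_s)^4\le\mu^2$ and $\mathrm E_d\sum_s(b_r\cdot b_s)^2(d\cdot b_s)^2\le1/J$. By (12), up to a mean square error $o(1)$ that is uniform in $r$, we may take $\mathbf E_s=0$ for $s\ne r$ and

$$\mathbf E_r=\tfrac12\rho^2\,\mathrm{Sym}(b_r\otimes d),\qquad\mathbf E_rb_r=\tfrac14\rho^3d .$$

The last two sums in the bracket are then negligible. The first three become $36\kappa\rho^2\mathcal T$, $4\kappa_6\rho^3\mathcal T$ and $4\kappa^2\rho^3\mathcal D(\mathbf{B\Delta}^T\mathbf B)$. Define

$$\mathcal L\mathbf\Delta=\eta\,\mathbf\Delta+\kappa^2\rho^3\,\mathbf{B\Delta}^T\mathbf B .$$

Averaging over $d$ and summing over $r$, we get $\|\mathcal{VD}-4\mathcal{DL}\|=o(J)$.

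Multiply by $\mathcal D^*\mathcal V^{-1}$ and use (13). This shows that (19) is within Frobenius distance $o(J)$ of $\mathcal L/(\kappa^2\rho^3)$. To undo the whitening, take the trace against $\mathbf\Delta\mapsto\mathbf{C\Delta}$. The first term of $\mathcal L$ contributes $\eta R\,\mathrm{tr}\,\mathbf C/(\kappa^2\rho^3)$, and the second contributes $\mathrm{tr}(\mathbf B^T\mathbf{CB})=O(J)$. Finally, $\mathrm{tr}\,\mathbf C/J\to\sigma^2+\alpha$. ■

The ratio of (15) to (18) is thus the limiting efficiency of the best fourth-order method.

Note that $\eta=\mathrm E\,\mathrm{He}_3(x)^2$ for $x=\sqrt\rho\,X_1+\sqrt{1-\rho}\,G$. Since $\mathrm E[x\,\mathrm{He}_3(x)]=\kappa\rho^2$, we have $\eta\ge\kappa^2\rho^4$. As $\sigma\to0$, we have $\rho\to\min(1,1/\alpha)$, so (18) has a positive limit. By Theorem 7, the efficiency therefore tends to zero for every symmetric kurtic finite alphabet.

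For instance, take binary sources and two sources per sensor. Then $\kappa=-2$, $\kappa_6=16$ and $\rho\to1/2$. The cumulant limit (18) tends to $14$, while the CRB (15) behaves as $\sigma^2$.

## 6. MESSAGE PASSING

Let $P$ have bounded support, and let $x^n$ be the $n$th iterate of Approximate Message Passing (AMP) with posterior-mean denoisers. Each iteration costs $O(JR)$ operations and $R$ scalar denoisings. By [23],

$$\mathrm E|x^{n+1}-X|^2/R\to\mathrm{mmse}(t_n),\qquad t_0=\sigma^2+\alpha,\qquad t_{n+1}=\sigma^2+\alpha\,\mathrm{mmse}(t_n).$$

The sequence $t_n$ decreases to the largest solution of (2).

Put $z^n=(Y-\mathbf Mx^n)/\sigma^2$. Let $\mathcal S_n$ consist of the monomials in $Y$ of degree at most four and the entries of $z^n(x^n)^T$ and $z^n(z^n)^T$.

**Theorem 9.** Let $P$ have bounded support, let $\sigma$ be regular, and let $t$ be the largest solution of (2). For every $\epsilon>0$,

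$$\lim_{n\to\infty}\limsup_{J\to\infty}\ \Pr\big[\mathrm{tr}(\mathbf F_{\mathcal S_n}^{-1}-\mathbf F^{-1})>\epsilon JR\big]=0 .$$

*Proof:* Let $\hat X=\mathrm E_YX$. Theorem 2 gives $\mathrm E|X-\hat X|^2/R\to\mathrm{mmse}(t)$. By orthogonality,

$$\mathrm E|x^{n+1}-\hat X|^2/R\to\mathrm{mmse}(t_n)-\mathrm{mmse}(t),$$

and the right side tends to zero with $n$. Also $z^n-\hat Z=\mathbf M(\hat X-x^n)/\sigma^2$.

Theorem 2, applied to $X_1\,d\cdot Z$ and to its two factors, gives $\mathrm E\|\mathrm E_Y[ZX^T]-\hat Z\hat X^T\|^2=o(J^2)$. Theorem 1 gives $\mathrm E\|\mathrm E_Y[ZZ^T]-\hat Z\hat Z^T\|^2=o(J^2)$. The vectors involved, divided by $\sqrt J$, have bounded moments. By Hölder's inequality,

$$\lim_n\limsup_J\ J^{-2}\,\mathrm E\Big[\|\mathrm E_Y[ZX^T]-z^n(x^n)^T\|^2+\|\mathrm E_Y[ZZ^T]-z^n(z^n)^T\|^2\Big]=0 .$$

The $\mathrm E_0$-mean of the bracket bounds $\mathrm{tr}(\mathbf F-\mathbf F_{\mathcal S_n})$, which is the total squared distance of the scores from the span of $\mathcal S_n$ and the constants. By Theorem 5,

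$$\mathrm{tr}(\mathbf F_{\mathcal S_n}^{-1}-\mathbf F^{-1})\le c_0^{-2}\,\mathrm{tr}(\mathbf F-\mathbf F_{\mathcal S_n}).$$

Markov's inequality concludes the proof. ■

*Remark 3.* The statistics $\mathcal S_n$ depend on $\mathbf M$, $\sigma$ and $P$. In practice they would be evaluated at preliminary estimates, and the algebraic methods of [1] are a natural source for the estimate of $\mathbf M$. Theorem 9 concerns the information in these statistics. We do not analyse the finite-sample behaviour of the two-step procedure.

## 7. CONCLUSION

For real Gaussian random mixtures of i.i.d. kurtic sources with eight moments, in white Gaussian noise of regular level, the Fisher information is asymptotically that of the semi-blind Gaussian model (7). The Cramér–Rao bound is given by (15) or (16), according to whether the noise covariance is unknown or known. For symmetric sources, the best accuracy of fourth-order methods is given by (18). For bounded sources, message passing supplies the missing information when the minimizer of $\Psi_\sigma$ is the largest solution of (2).

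All results concern the limit $T\to\infty$, taken before $J\to\infty$. Complex mixtures and sources with different laws are not covered. We also do not know whether the bound can be approached in polynomial time when (2) has a solution larger than the minimizer.
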